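# No Free Lunch in Synthesis: The Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterexample-guided synthesizer searches a grammar for a program and learns about the specification from a verifier's counterexamples. Padhi, Millstein, Nori and Sharma proved a *no-free-lunch* theorem for such tools. With $n$ inputs and $q$ outputs, no learner solves every problem from $m$ counterexamples once the grammar expresses more than $\sum_{i\le m}\frac{n!}{(n-i)!}q^i$ functions.

We determine the exact threshold for the specifications $f(x)=e(x)$ on which their theorem rests. For all $n$, $q\ge2$ and $m<n$, it is
$$\min\Big\{q^n,\ \sum_{i=0}^m\frac{n!}{(n-i)!}(q-1)^i\Big\}.$$
The main work is to construct a learner that attains this value.

We also show that guarded specifications lower the threshold to exactly $\sum_{i\le m}\binom ni(q-1)^i$. That argument covers randomized learners, as well as countable grammars over infinite domains.

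## 1 Introduction

In *syntax-guided synthesis* (SyGuS) [1], a user supplies a specification and a grammar, and a tool looks for an expression that conforms to both. Many tools use *counterexample-guided inductive synthesis* (CEGIS) [16], in which a learner proposes candidates and a verification oracle refutes the wrong ones. Padhi et al. [14] observed that richer grammars often need more rounds of this loop. They explained the observation with *no-free-lunch* (NFL) theorems, which hold even when the oracle is as helpful as possible.

Their main theorem gives a level of expressiveness beyond which every learner fails. It leaves open whether learners already fail far below that level. We settle this question.

*The Exact Threshold.* The proof in [14] counts sequences of counterexamples. A small refinement replaces $q$ by $q-1$, which gains a factor of about $2^m$ for predicates. The refined count still looks wasteful, since it treats all orderings of the same examples as different. We prove that it cannot be improved by even one function, for any choice of parameters (Theorem 1). There is always a learner that either reaches every function or answers every sequence with a different function.

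*Guarded Specifications.* Our learner relies on the oracle's freedom to choose among counterexamples. A specification that invokes the unknown function several times can remove this freedom. The threshold then drops by a further factor of about $m!$ when $n$ is large (Theorem 3). The same device replaces the uncountability hypothesis in the infinite NFL theorem of [14] by one that ordinary grammars satisfy (Theorem 4).

*Contributions.* The paper makes the following contributions.

- (§2) We show by example how a learner exploits the order of counterexamples, and compare the old and new bounds.
- (§3) We state NFL theorems with exact thresholds, including versions for randomized learners, which were anticipated in [14].
- (§4) We construct the optimal learner using rank inequalities and matroid union.

## 2 Motivation

### 2.1 Learning from the Order of Examples

Take three inputs and Boolean outputs, and write functions as three-bit words. A learner starts with $000$, and on its first counterexample it sets the corresponding bit. On the second counterexample it sets that bit too if the two inputs arrived in increasing order. Otherwise it answers $111$.

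A helpful oracle can lead this learner to each of the eight functions with at most two counterexamples. Padhi et al. remark that a fully expressive grammar forces a learner to see all inputs on some problem. The example shows that the specifications $f(x)=e(x)$ do not suffice to force this. Theorem 3 shows that guarded specifications do.

### 2.2 Size of the Gap

The table gives the number of counterexamples that the best learner needs when the grammar expresses all predicates on $n$ inputs.

| | $n=16$ | $n=32$ | $n=256$ |
|---|---|---|---|
| Lower bound from [14, Theorem 1] | 4 | 6 | 29 |
| Exact value for $f(x)=e(x)$ (Theorem 1) | 5 | 7 | 33 |
| Exact value with guards (Theorem 3) | 16 | 32 | 256 |

## 3 No Free Lunch in Theory

We first recall the model of [14] and then state our theorems. Their proofs are in §A.1.

### 3.1 Preliminaries

**Definition 1 (SyGuS Problem).** A problem for $f\colon X\to Y$ consists of a specification $\phi(f,x)$ and a set $\mathcal E$ of expressions, the *grammar*, over a background theory. A *solution* is an $e\in\mathcal E$ such that $\phi(e,x)$ holds for all $x$. The grammar is *$k$-expressive* if its expressions denote exactly $k$ functions.

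**Definition 2 (Oracle and Learner).** A *counterexample* to $e$ is a pair $(x,y)$ such that $\phi(e,x)$ fails, $e(x)\ne y$, and some interpretation of $f$ that satisfies $\phi$ everywhere maps $x$ to $y$. An *oracle* accepts correct expressions and maps wrong ones to counterexamples. A *learner* proposes candidates from $\mathcal E$ and returns the last one, or fails. Each candidate is determined by the earlier counterexamples, agrees with them, and satisfies $\phi$ at their inputs.

**Definition 3 ($m$-Learnability).** A learner *$m$-learns* a problem if, under some oracle, it returns a solution after at most $m$ queries. The returned candidate need not be queried.

A *randomized learner* is a distribution over learners. Its *success probability* on a problem is the probability that the drawn learner $m$-learns it. Thus the oracle may depend on the learner's coins.

**Definition 4 (Kinds of Problems).** A problem that has a solution is

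- *equational* if $\phi(f,x)$ is $f(x)=e^*(x)$ for some $e^*\in\mathcal E$;
- *single-invocation* if $\phi(f,x)$ depends on $f$ only through $f(x)$;
- *anchored* if it has a solution $e^*$ such that $f(x)=e^*(x)$ implies $\phi(f,x)$, for all $f$ and $x$.

Each kind includes the previous one. In an anchored problem every wrong candidate has a counterexample $(x,e^*(x))$, so the oracle always has an answer consistent with a solution.

For finite sets we write $n=|X|$, $q=|Y|\ge2$ and $r=q-1$, and we assume $0\le m<n$. We put
$$b_j=\binom nj r^j,\qquad t_j=j!\,b_j,\qquad B_j=\sum_{i=0}^{j}b_i,\qquad T_j=\sum_{i=0}^{j}t_i,$$
$$K=\min\{q^n,T_m\},\qquad \nu=(n-m+1)r .$$
Empty sums are zero.

### 3.2 The Exact Threshold

**Theorem 1 (Exact NFL on Finite Sets).** *Let the theory support equality.*

1. *If $\mathcal E$ is $k$-expressive with $k>K$, then every learner fails to $m$-learn some equational problem over $\mathcal E$. Another learner does $m$-learn that problem.*
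2. *For every $1\le k\le K$ there is a set of $k$ functions with the following property. Over any grammar that expresses exactly these functions, a single learner $m$-learns all equational problems.*

**Corollary 1 (Fully Expressive Grammars).** *Suppose that $\mathcal E$ expresses all $q^n$ functions. The largest success probability that a randomized learner can guarantee on all equational problems is exactly $K/q^n$. The least budget that solves them all is $\min\{m:T_m\ge q^n\}$. For fixed $q$, this is $(1+o(1))\,n/\log_q n$.*

Allowing all single-invocation problems changes the threshold very little.

**Theorem 2 (Single-Invocation Problems).** *There is a set of*
$$\min\{q^n,\,B_{m-1}+t_m\}\ \ge\ (1-1/\nu)K$$
*functions such that, over any grammar expressing exactly these functions, a single learner $m$-learns all single-invocation problems.*

### 3.3 Guarded Specifications

In this subsection the theory has equality and constants for the elements of $X$ and $Y$.

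An *$s$-ary decision tree* of depth $d$ is a complete $s$-ary tree with an input at each internal node and distinct outputs on the edges leaving that node. No input repeats along a branch. For a branch $\pi=((x_1,y_1),\dots,(x_d,y_d))$, define the *guarded specification*
$$\phi_\pi(f,x)\ =\ \bigwedge_{i=1}^d\Big[\Big(x=x_i\ \wedge\ \bigwedge_{j<i}f(x_j)=y_j\Big)\Rightarrow f(x_i)=y_i\Big].$$
If some expression agrees with $\pi$, this is an anchored problem.

**Theorem 3 (Exact NFL for Anchored Problems).** *Let $X$ and $Y$ be finite. If $\mathcal E$ is $k$-expressive with $k>B_m$, then every randomized learner has success probability at most $B_m/k<1$ on some anchored problem with a guarded specification. Conversely, there is a set of $B_m$ functions over which a single learner $m$-learns all anchored problems.*

A grammar *shatters* a decision tree if each branch agrees with some expression.

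**Theorem 4 (NFL on Arbitrary Sets).** *If $\mathcal E$ shatters a binary decision tree of depth $d>m$, then every randomized learner has success probability at most $2^{-d}\sum_{i\le m}\binom di<1$ on some anchored problem. The hypothesis holds for every $d$ if $X$ and $Y$ are countable and $\mathcal E$ expresses uncountably many functions.*

The last sentence recovers [14, Theorem 2] for theories with constants. That theorem needs uncountably many functions, so it applies to no grammar of finite expressions over a countable alphabet. Theorem 4 applies, for every $m$, to all six integer grammars of [14] when all integer constants are available. Indeed, Boolean combinations of equalities realize every labelling of a finite set of inputs.

## 4 Attaining the Threshold

This section constructs the learner of Theorem 1(2). The proofs are in §§A.2–A.4.

### 4.1 Learners as Trees

Identify $Y$ with $\mathbb Z_q$, and call the elements of $W=Y^X$ *words*. The *weight* of a word is its number of nonzero entries.

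**Definition 5 (Strategy Tree).** A node at level $i$ is a sequence $v$ of $i$ pairs $(x,y)$ with distinct inputs, and $C_v$ is the set of words that agree with $v$. The root is the empty sequence. Giving $v$ a *label* $e_v\in C_v$ determines its children. They are the extensions of $v$ by a pair $(x,y)$ with $x$ new and $y\ne e_v(x)$.

Once the earlier levels are labelled, level $i$ has exactly $t_i$ nodes. The *zero extension* of $v$ is the word in $C_v$ that vanishes on all inputs outside $v$. We say that $v$ *meets* $F\subseteq W$ if $F\cap C_v\neq\emptyset$.

**Theorem 5 (Optimal Trees).** *There is a strategy tree whose levels $0,\dots,m$ carry $K$ distinct labels.*

This is not a single matching problem, because each label changes the nodes below it. Moreover, when $T_m$ is close to $q^n$, there are almost no spare nodes or words.

### 4.2 Counting Nodes by Rank

We first find bounds that hold for every labelling. Let $J_i$ be the span of the real functions on $W$ that depend on at most $i$ entries, with $J_{-1}=0$. For $F\subseteq W$, put
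$$H_i(F)=\dim J_i|_F,\qquad h_i(F)=H_i(F)-H_{i-1}(F),\qquad \beta_i(F)=h_i(F)/b_i .$$
Then $\sum_i h_i(F)=|F|$. The function $H_i$ is the rank function of a linear matroid $M_i$ on $W$, and it is invariant under translations of $W$.

**Lemma 1 (Densities Decrease).** *The matroid $M_i$ has rank $B_i$. For nonempty $F$ we have $\beta_0(F)=1$ and*
$$1\ge\beta_1(F)\ge\beta_2(F)^{1/2}\ge\dots\ge\beta_n(F)^{1/n}.$$

**Lemma 2 (Every Tree Is Large).** *For every strategy tree, every $F\subseteq W$, and $s\in\{0,1\}$ with $i+s\le n$,*
$$\sum_{v\text{ at level }i}H_s(F\cap C_v)\ \ge\ \sum_{j=i}^{i+s}j!\,h_j(F).$$
*In particular, at least $i!\,h_i(F)$ nodes at level $i$ meet $F$.*

### 4.3 Choosing the Labels

The last two levels can be labelled together.

**Lemma 3 (Completion).** *Let $m\ge1$, and suppose that levels $0,\dots,m-2$ are labelled, with label set $L$. Put*
$$N(F)=\sum_{v\text{ at level }m-1}H_1(F\cap C_v).$$
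*Then levels $m-1$ and $m$ can be labelled so that the number of distinct labels in the tree is at least*
$$q^n-\max_{F\subseteq W\setminus L}\big(|F|-N(F)\big).$$

Write $\Lambda=t_{m-1}+t_m$. Zero extensions suffice on the earlier levels unless
$$m\ge4\qquad\text{and}\qquad q^n>B_{m-2}+\Lambda. \tag{$\star$}$$
Under $(\star)$ we set aside a reserve of words for those levels. The reserve must serve whichever tree arises, and it must leave enough words in every small region of $W$. Put
$$\rho=\nu-m+1,\qquad \eta=\frac5{3\rho},\qquad p(U)=m!\,\big(B_m-H_m(W\setminus U)\big).$$

**Lemma 4 (Reserve).** *Assume $(\star)$. There is a set $D\subseteq W$ such that*

1. *$D$ is a disjoint union consisting of $i!$ bases of $M_i$ for each $0\le i\le m-2$, and*
2. *$|U\setminus D|\ge p(U)$ for every $U\subseteq W$ with $|U|\le\eta q^n$.*

**Algorithm 1 (An optimal tree, for $m\ge1$).**

1. If $(\star)$ fails, label levels $0,\dots,m-2$ by zero extension.
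2. If $(\star)$ holds, take $D$ from Lemma 4. For $i=0,\dots,m-2$ in turn, give the nodes at level $i$ distinct labels from the $i!$ bases of $M_i$.
3. Label the last two levels by Lemma 3.

## 5 Related Work

The closest work is that of Padhi et al. [14]. The model is theirs, and Theorem 1(1) refines their counting proof. We know of no earlier matching converse. Jha and Seshia [9] compare kinds of counterexamples in CEGIS, including minimal ones.

On equational problems, CEGIS is Angluin's learning from equivalence queries [2]. Kumar, Chen and Singla [10] study that model with best-case counterexamples. They analyze particular classes and relate the model to teaching dimensions. Mansouri et al. [12] study sequential teaching of learners that depend only on their current hypothesis and version space. They give lower bounds for that model, and teach all predicates on $7\cdot2^j$ points with $3\cdot2^j$ examples. Our learners may use the whole history, as in [14], and we determine the largest learnable class for all parameters. The possibility of coding a target into well-chosen examples is familiar in teaching [8].

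The combinatorics behind Theorems 3 and 4 is classical. Shattered trees are due to Littlestone [11], and the count of branches parallels the Sauer–Shelah lemma for his dimension [4]. Braverman et al. [6] use adversaries that report the first disagreement along a decision tree, and prove lower bounds for randomized learners. The step we add is to write this adversary into the specification, so that it binds even the most helpful oracle.

Our construction also borrows several tools. Standard monomials and Hilbert functions are used to study set systems in [3, 13]. For $q=2$, the density inequality in Lemma 1 is that of Bollobás and Thomason [5]. Our proof for general $q$ uses the entropy of a randomly ordered edge, in the manner of Chao and Yu [7]. Hall's theorem, matroid union and uncrossing are covered in [15].

## 6 Conclusion

The number of functions that a CEGIS learner can reach from $m$ helpful counterexamples has a simple exact formula. It is the NFL threshold for equational problems, and guards lower it to a second exact value. For single-invocation problems we have located the threshold only within a factor $1-1/\nu$, and its exact value remains open. Our results concern the number of counterexamples; we make no claim that the optimal learner is efficient.

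## A Proofs of Theorems

We use three standard facts [15].

- *Hall's theorem.* In a bipartite graph, a maximum matching misses exactly $\max_A(|A|-|\Gamma(A)|)$ vertices of a given side. Here $A$ ranges over subsets of that side and $\Gamma(A)$ is its neighbourhood.
- *Matroid union.* Given matroids on $G$ with rank functions $\mathrm{rk}_i$, the largest disjoint union of independent sets, one from each, has size $\min_{F\subseteq G}\big(|G\setminus F|+\sum_i\mathrm{rk}_i(F)\big)$.
- *Rank axioms.* A monotone, submodular, integer-valued function $\gamma$ with $0\le\gamma(A)\le|A|$ is the rank function of a matroid. The complements of its bases are the bases of the dual matroid.

### A.1 No-Free-Lunch Theorems (§3)

**Proof of Theorem 1.** (1) Consider a run on an equational problem after $i$ counterexamples. The candidate is correct on their inputs. So the next counterexample has one of $n-i$ inputs, and one of the $r$ outputs that differ from the candidate's. Hence at most $T_m$ sequences of length at most $m$ occur, over all problems and oracles. The learner therefore proposes at most $K$ functions. Choose $e^*\in\mathcal E$ denoting another function. The learner does not $m$-learn $f(x)=e^*(x)$, whereas a learner that returns $e^*$ does.

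(2) List the nodes of the tree in Theorem 5 level by level, and stop when $k$ distinct labels have appeared. These labels are the required functions. At a listed node the learner proposes an expression for its label, and elsewhere it fails.

Suppose the target is $e_v$. Each pair in $v$ agrees with the target and disagrees with the preceding candidate, so it is a counterexample. The candidates along this path are distinct, since each is refuted by a pair with which all later ones agree. One oracle can therefore supply the whole path. ∎

**Proof of Corollary 1.** Each deterministic learner reaches at most $K$ of the $q^n$ targets, so averaging gives the upper bound. For the lower bound, translate the tree of Theorem 5 by a uniformly random word. Each target is then a label with probability $K/q^n$. The formula for the budget follows, since zero extension always succeeds with budget $n$. The asymptotic form follows from $((n-m)r)^m\le T_m\le(nr+1)^m$. ∎

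**Proof of Theorem 2.** Label levels $0,\dots,m-1$ by zero extension. Their labels are the $B_{m-1}$ words of weight below $m$, and all outputs occurring in nodes are nonzero.

For $m\le d\le n$, join each node $v$ at level $m$ to the words of $C_v$ with weight in $[m,d]$. The graph between the nodes and any one weight class is biregular. So if the largest density of a set of words in a weight class is $\delta$, the set has at most $\delta(B_d-B_{m-1})$ elements and at least $\delta t_m$ neighbours. By Hall's theorem, a maximum matching has size $\min\{t_m,B_d-B_{m-1}\}$.

Start with $d=m$ and increase $d$, each time augmenting to a maximum matching. Stop when all nodes are matched or $d=n$. Augmentation keeps matched words matched, so all words with weight in $[m,d-1]$ are matched at the end. Label the matched nodes accordingly, and the others by zero extension. The label set has size $\min\{q^n,B_{m-1}+t_m\}$ and is closed under setting an entry to zero.

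Given a single-invocation problem over this set, take a solution $w$ of least weight. Wherever $w(x)\neq0$, the specification forbids the output $0$, since otherwise there would be a lighter solution. Hence every step on the path to a node labelled $w$ is a counterexample, and the problem is $m$-learned.

Finally, $t_{j-1}\le t_j/\nu$ for $1\le j\le m$, so $t_m\ge(1-1/\nu)T_m$. ∎

**Lemma 5.** *Fix a learner and an $s$-ary decision tree of depth $d$. The learner $m$-learns $\phi_\pi$ for at most $\sum_{i\le m}\binom di(s-1)^i$ branches $\pi$.*

*Proof.* We need only consider branches that agree with some expression. A wrong candidate violates $\phi_\pi$ only at its first disagreement $x_i$ with $\pi$. Its unique counterexample is $(x_i,y_i)$.

Fix an internal node $u$. The runs for all branches through $u$ coincide up to and including the first candidate that agrees with the path from the root to $u$. If this candidate exists and follows an edge out of $u$, call that edge *free*. Otherwise call an arbitrary edge out of $u$ free.

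If the run for $\pi$ succeeds, such a first candidate exists at every internal node of $\pi$. Wherever $\pi$ takes an edge that is not free, that candidate is wrong and receives the edge as its counterexample. So $\pi$ has at most $m$ edges that are not free. The stated sum counts such branches. ∎

**Proof of Theorem 3.** Take the $q$-ary tree that reads all $n$ inputs in a fixed order. The $k$ functions of $\mathcal E$ give $k$ distinct branches. By Lemma 5, a deterministic learner succeeds on at most $B_m$ of them. Averaging gives the first claim.

For the converse, take the words of weight at most $m$ and the zero-extension learner. Let the oracle always answer with a pair $(x,e^*(x))$. Each answer reveals a new nonzero entry of $e^*$, so a solution is reached within $m$ answers. Because the problem is anchored, each candidate satisfies $\phi$ at the earlier inputs. ∎

**Proof of Theorem 4.** For the first claim, apply Lemma 5 with $s=2$ and average over the $2^d$ branches.

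Now let $X$ and $Y$ be countable, and let $F\subseteq Y^X$ be uncountable. For each $x$, some slice $\{w\in F:w(x)=y\}$ is uncountable. Suppose that for every $x$ there is only one such output, say $w_0(x)$. Then $F\setminus\{w_0\}$ is a countable union of countable slices, a contradiction. So some input has two uncountable slices. Placing it at the root and recursing gives shattered trees of every depth. ∎

### A.2 Rank Inequalities and Completion (§§4.2–4.3)

For $y\ne0$, let $z_{x,y}(w)$ be the indicator of $w(x)=y$. For a word $a$, put $z^a=\prod_{x:\,a(x)\ne0}z_{x,a(x)}$. The functions $1,z_{x,1},\dots,z_{x,r}$ form a basis for the functions of one entry. Hence the $z^a$ with $a$ of weight at most $i$ form a basis of $J_i$, and $H_i(W)=B_i$.

Order the $z^a$ by the degree-lexicographic order on monomials in the variables $z_{x,y}$. Call $a$ *standard* for $F$ if $z^a|_F$ is not a linear combination of earlier restrictions. There are exactly $h_j(F)$ standard words of weight $j$. In particular, $0\le h_j(F)\le b_j$.

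The standard words are closed under setting an entry to zero. To see this, suppose that $z^a$ equals a combination of earlier $z^{a'}$ on $F$, and multiply by $z_{x,y}$, where $a(x)=0$. Each $z_{x,y}z^{a'}$ is zero or is a basis function earlier than $z_{x,y}z^a$. So extending a nonstandard word gives a nonstandard word.

**Proof of Lemma 1.** It remains to show $\beta_{j+1}^{1/(j+1)}\le\beta_j^{1/j}$ when $1\le j<n$ and $\beta_{j+1}>0$. Choose a uniformly random standard word of weight $j+1$. List its nonzero entries $(x,y)$ in uniformly random order as $Z_1,\dots,Z_{j+1}$. Writing $\mathsf{Ent}$ for entropy in nats, put
$$d_i=\ln\big((n-i+1)r\big)-\mathsf{Ent}(Z_i\mid Z_{<i}).$$
The full list is uniform on $(j+1)!\,h_{j+1}$ values. By the closure property, its first $j$ terms take at most $j!\,h_j$ values. The chain rule gives
$$\sum_{i\le j+1}d_i=-\ln\beta_{j+1},\qquad \sum_{i\le j}d_i\ge-\ln\beta_j .$$

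Fix $i\le j$ and condition on a value of $Z_{<i}$. Then $Z_i$ and $Z_{i+1}$ have the same distribution, and they always use different inputs among the $n-i+1$ that remain. Two independent copies use different inputs with probability at most $\frac{n-i}{n-i+1}$. By the log-sum inequality, the mutual information of $Z_i$ and $Z_{i+1}$ is at least $\ln\frac{n-i+1}{n-i}$. Averaging over $Z_{<i}$ gives
$$\mathsf{Ent}(Z_i\mid Z_{<i})-\mathsf{Ent}(Z_{i+1}\mid Z_{\le i})\ge\ln\frac{n-i+1}{n-i}.$$
Thus $d_{i+1}\ge d_i$. The mean of $d_1,\dots,d_{j+1}$ is therefore at least the mean of $d_1,\dots,d_j$, which gives the claim. ∎

**Proof of Lemma 2.** Let $\chi_v$ be the indicator of $C_v$. For a sequence $\sigma=(x_1,\dots,x_i)$ of distinct inputs, let $V_\sigma$ be the set of nodes with input sequence $\sigma$. We claim that every function of the entries $x_1,\dots,x_i$ lies in
$$\operatorname{span}\{\chi_v:v\in V_\sigma\}+J_{i-1}.$$
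This is clear for $i=0$. By induction, it suffices to treat $\chi_u\cdot\mathbf 1[w(x_i)=y]$, where $u$ is a node with input sequence $(x_1,\dots,x_{i-1})$. If $y\ne e_u(x_i)$, this is the indicator of a child of $u$. Otherwise it is $\chi_u\in J_{i-1}$ minus the indicators of the $r$ children that use $x_i$. The claim follows.

Let $a$ be a standard word of weight $j\le i+s$ that is nonzero on all inputs of $\sigma$. Apply the claim to the factors of $z^a$ on these inputs, and multiply by the remaining factor, which lies in $J_{j-i}$. This shows that $\sum_{v\in V_\sigma}\chi_vJ_s$ contains an element of $z^a+J_{j-1}$.

These elements, one for each such $a$, are linearly independent on $F$. Indeed, the latest $a$ in a dependency would not be standard. Their number is therefore at most $\sum_{v\in V_\sigma}H_s(F\cap C_v)$.

Now sum over $\sigma$. A standard word of weight $j$ is counted $j!/(j-i)!=j!$ times, since $0\le j-i\le1$. ∎

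**Proof of Lemma 3.** Let $G=W\setminus L$. For each node $v$ at level $m-1$, take the matroid on $G$ with rank function $F\mapsto H_1(F\cap C_v)$. Matroid union gives disjoint sets $P_v\subseteq G\cap C_v$, each independent in $M_1$, of total size $|G|-\max_{F\subseteq G}(|F|-N(F))$.

If $P_v\neq\emptyset$, choose any $e_v\in P_v$ as the label of $v$. On $C_v$, the space $J_1$ is spanned by $1$ and the indicators of the children of $v$. These indicators vanish at $e_v$. So for $A\subseteq P_v\setminus\{e_v\}$,
$$|A|+1=H_1(A\cup\{e_v\})\le1+\#\{\text{children of }v\text{ that meet }A\}.$$
By Hall's theorem, the rest of $P_v$ can be placed on distinct children of $v$. Give every remaining node its zero extension. ∎

### A.3 The Reserve (§4.3)

Throughout this subsection we assume $(\star)$. Put
$$S=\sum_{j>m}b_j,\qquad R=\sum_{i=0}^{m-2}i!\,B_i,\qquad \mu=\frac{nr}q .$$
Since $t_{m-1}\ge b_{m-1}$ and $m!\geq24$, condition $(\star)$ gives
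$$S+b_m>t_m,\qquad S>\tfrac{23}{24}t_m,\qquad t_m<\Lambda<q^n. \tag{1}$$

**Lemma 6.** *With $\ell=n-m$, we have $\ell(\ell+1)q>n^2+\frac53n$.*

*Proof.* The function $P(Q)=\sum_{j\ge m}\binom nj(Q-1)^{j-m}$ increases for real $Q>1$ and is at most $Q^\ell\big(\frac Q{Q-1}\big)^m$. By (1), $P(q)>n!/\ell!$.

Put $a=\ell+\frac12$ and $b=n+\frac12$, so that $b-a=m$. Let
$$I=\exp\int_a^b\ln x\,dx=(b/a)^a\,b^m\,\mathrm e^{-m}.$$
Concavity of the logarithm gives $I\le\big(\frac{a+b}2\big)^m$. Applied on unit intervals, it also gives $I\le n!/\ell!$.

Define $c$ by $c^\ell=(b/a)(2m/\mathrm e^2)^m$. Then $c>1$, because $2m\ge8>\mathrm e^2$. For $Q=c\,b^2/a^2$ we have $\frac Q{Q-1}\le\frac{b^2}{m(a+b)}$, and so
$$P(Q)\le c^\ell\Big(\frac ba\Big)^{2\ell}\Big(\frac{b^2}{m(a+b)}\Big)^m=I^2\Big(\frac2{a+b}\Big)^m\le\frac{n!}{\ell!}.$$
Hence $q>c\,b^2/a^2$.

Next, $m\ln(2m/\mathrm e^2)\ge4(\ln8-2)>\frac5{16}$. Also $\frac{a^2}{\ell(\ell+1)}=1+\frac1{4\ell(\ell+1)}\le\mathrm e^{1/(8\ell)}$. Therefore
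$$\ell(\ell+1)q>b^2\exp\frac{\frac3{16}+\ln\frac ba}{\ell}\ \ge\ b^2+b\cdot\frac ba\Big(\frac3{16}+\ln\frac ba\Big).$$
If $b/a\ge\frac{11}8$, then $\ln\frac ba>\frac5{16}$, and the right side exceeds $b^2+\frac23b$. Otherwise $a>\frac8{11}b$, and $4\le b-a<\frac3{11}b$ gives $b>\frac{44}3$. In that case $q\ge2$ yields
$$\ell(\ell+1)q\ge2a^2-\tfrac12>b^2+\tfrac7{121}b^2-\tfrac12>b^2+\tfrac{28}{33}b-\tfrac12>b^2+\tfrac23b .$$
Finally, $b^2+\frac23b>n^2+\frac53n$. ∎

**Lemma 7.** *We have $\nu\ge2m+1$ and $\rho\ge6$. Moreover,*
$$T_{m-2}\le\frac{t_m}{2m\nu},\qquad T_{m-2}\le R<\frac{q^n}{\rho^2},\qquad m!\sum_{j\le m}j\,b_j\le(1-\eta)\mu q^n .$$

*Proof.* By Lemma 6, $\ell\nu>n(n+1)-\ell(\ell+1)=m(n+\ell+1)>2\ell m$. So $\nu\ge2m+1$ and $\rho\ge m+2\ge6$.

For $1\le j\le m$ we have $t_{j-1}/t_j\le1/\nu$ and $b_{j-1}/b_j\le j/\nu$. Summing geometric series gives
$$T_{m-2}\le\frac{t_m}{\nu(\nu-1)},\qquad B_i\le\frac{\nu\,b_i}{\rho+1}\quad(i\le m-2),\qquad m!\sum_{j\le m}j\,b_j\le\frac{m\nu}\rho\,t_m .$$
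The first of these proves the first stated bound. The first two together give $R\le\frac{t_m}{(\nu-1)(\rho+1)}<q^n/\rho^2$, and $T_{m-2}\le R$ is immediate.

For the last bound, note that $(\ell+1)q=\rho+n$. By Lemma 6,
$$\frac{m\nu}{\rho\mu}=\frac{(n-\ell)(\ell+1)q}{n\rho}\le\frac{n(\rho+n)-n^2-\frac53n}{n\rho}=1-\eta .$$
Since $t_m<q^n$, this completes the proof. ∎

**Lemma 8.** *Let $g(U)=|U|-p(U)$. If $|U|\le\eta q^n$, then $g(U)\ge0$. If in addition $|U|\ge\eta q^n/2$, then $g(U)>R$.*

*Proof.* Put $\alpha=|U|/q^n\le\eta<1$ and $F=W\setminus U$. Choose $\theta\in[0,1]$ such that
$$|F|=(1+r\theta)^n=\sum_j\theta^jb_j .$$
We claim that $H_m(F)\ge\sum_{j\le m}\theta^jb_j$. If $\beta_m(F)\ge\theta^m$, Lemma 1 gives this term by term. Otherwise Lemma 1 gives $h_j(F)\le\theta^jb_j$ for all $j>m$, and we subtract these terms from $|F|$.

Using $1-\theta^j\le j(1-\theta)$ and Lemma 7, we obtain
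$$p(U)\le(1-\eta)\,\mu(1-\theta)\,q^n .$$
Also $1-\alpha=\big(1-(1-\theta)r/q\big)^n\le\mathrm e^{-\mu(1-\theta)}$, so
$$\mu(1-\theta)\le\ln\frac1{1-\alpha}\le\alpha+\frac{\alpha^2}{2(1-\alpha)}.$$
Since $1-\eta\le1-\alpha$, it follows that $g(U)\ge(\eta\alpha-\alpha^2/2)q^n\ge0$. For $\eta/2\le\alpha\le\eta$, this lower bound is at least $\frac38\eta^2q^n=\frac{25}{24}q^n/\rho^2>R$. ∎

**Proof of Lemma 4.** The function $g$ is submodular, because $U\mapsto H_m(W\setminus U)$ is. Call $U$ *small* if $|U|\le\eta q^n/2$, and define
$$\gamma(A)=\min\big(\{R\}\cup\{g(U):U\supseteq A,\ U\text{ small}\}\big).$$

We check that $\gamma$ is a matroid rank function. It is integer-valued and monotone, and it is nonnegative by Lemma 8. If $A$ is small, then $\gamma(A)\le g(A)\le|A|$. Otherwise $\gamma(A)=R<q^n/\rho^2<|A|$.

For submodularity, take two sets $A$ and $A'$. If either has value $R$, the inequality follows from monotonicity. Otherwise $\gamma(A)=g(U)$ and $\gamma(A')=g(U')$ for small sets $U\supseteq A$ and $U'\supseteq A'$. Their union has size at most $\eta q^n$, so by Lemma 8 it is small or has $g$-value above $R$. In both cases,
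$$\gamma(A)+\gamma(A')\ge g(U\cap U')+g(U\cup U')\ge\gamma(A\cap A')+\gamma(A\cup A').$$
Thus $\gamma$ defines a translation-invariant matroid $M$ of rank $R$.

Apply matroid union to the dual of $M$ together with $i!$ copies of $M_i$ for each $i\le m-2$. Their ranks sum to $(q^n-R)+R=q^n$. The function minimized in the union formula is submodular and translation-invariant. So the union of all its minimizers is a translation-invariant minimizer, which must be $\emptyset$ or $W$. Both have value $q^n$. Hence $W$ splits into bases, one from each of these matroids.

Let $D$ be the union of the bases taken from the copies of the $M_i$. Its complement is a basis of the dual of $M$, so $D$ is a basis of $M$. If $U$ is small, then $|D\cap U|=\gamma(D\cap U)\le g(U)$. If $\eta q^n/2<|U|\le\eta q^n$, then $|D\cap U|\le R<g(U)$. In both cases $|U\setminus D|\ge p(U)$. ∎

### A.4 Optimality of the Tree (§4.1)

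**Proof of Theorem 5.** The case $m=0$ is trivial. Let $m\ge1$, run Algorithm 1, and put $\xi=\max\{0,q^n-T_m\}=q^n-K$. By Lemma 3, it suffices to prove
$$|F|-N(F)\le\xi \tag{2}$$
for a set $F\subseteq W\setminus L$ that maximizes the left side. Choose such an $F$ of least size. We may assume $F\ne\emptyset$. By Lemma 2,
$$N(A)\ge(m-1)!\,h_{m-1}(A)+m!\,h_m(A)\qquad\text{for all }A\subseteq W. \tag{3}$$

*Suppose first that $(\star)$ fails.* Then $L$ is the set of words of weight at most $m-2$, and no node at level $m-1$ meets $L$. Put $A=F\cup L$, so that $N(A)=N(F)$. We have
$$|F|=|A|-B_{m-2}\le\sum_{j\ge m-1}h_j(A).$$
By (3) and Lemma 1,
$$|F|-N(F)\le\sum_{j>m}h_j(A)-\sum_{j=m-1}^m(j!-1)h_j(A)\le\beta_m(A)\,\big(q^n-B_{m-2}-\Lambda\big).$$
If $m\le3$, the last factor equals $q^n-T_m$. If $m\ge4$, it is at most zero. This proves (2).

*From now on assume $(\star)$.* We first check that step 2 of the algorithm succeeds. Let $\mathcal V$ be a set of nodes at level $i\le m-2$, and let $Z=\bigcup_{v\in\mathcal V}C_v$. No node of $\mathcal V$ meets $W\setminus Z$, so Lemma 2 gives $t_i-|\mathcal V|\ge i!\,h_i(W\setminus Z)$. Every basis $P$ of $M_i$ therefore satisfies
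$$|P\cap Z|\ge B_i-H_i(W\setminus Z)\ge b_i-h_i(W\setminus Z)\ge|\mathcal V|/i! .$$
Summing over the $i!$ disjoint bases gives Hall's condition. Hence $L\subseteq D$ and $|L|=T_{m-2}$.

Next we use the minimality of $F$ to show that
$$H_{m-2}(F)\le\frac{N(F)}{2m}. \tag{4}$$
Deleting a word from $F$ strictly lowers $|F|-N(F)$, so it leaves $N(F)$ unchanged. Thus every nonempty $F\cap C_v$ at level $m-1$ is dependent in $M_1$. Any three distinct words are independent in $M_1$, because their vectors $(z_{x,y})$ are distinct $0/1$ vectors and so are not collinear. Each nonempty $F\cap C_v$ at this level therefore has at least four words and rank at least three.

Now let $u$ be a node at level at most $m-2$ that meets $F$. Since $F$ avoids $L$, each word of $F\cap C_u$ lies in some child of $u$, and so on down to level $m-1$. Hence $|F\cap C_u|\ge4$. A word of $C_u\setminus\{e_u\}$ is determined by the nonempty set of children that contain it. Two children can distinguish at most three such words, so at least three children of $u$ meet $F$.

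It follows that at most $3^{i-m}N(F)$ nodes at level $i<m$ meet $F$. By Lemma 2,
$$H_{m-2}(F)\le N(F)\,3^{-m}\sum_{i=0}^{m-2}\frac{3^i}{i!}.$$
For $m=4$ the coefficient is $\frac{17}{162}<\frac18$. For $m\ge5$ it is at most $\mathrm e^33^{-m}<\frac1{2m}$. This proves (4).

Write $\beta=\beta_m(F)$ and $U=W\setminus F$. We use two ways of estimating the left side of (2). The first is the identity
$$|F|-N(F)=(q^n-T_m)+T_{m-2}+\big(\Lambda-N(F)\big)-|U|. \tag{5}$$
For the second, let $0\le\varepsilon\le\frac12$. Then $(1-\varepsilon)j!\ge1$ for $j\in\{m-1,m\}$, so (3) and Lemma 1 give
$$|F|-(1-\varepsilon)N(F)\le H_{m-2}(F)+\beta^{1+1/m}S-\beta\big((1-\varepsilon)\Lambda-b_{m-1}-b_m\big).$$
We have $\beta^{1/m}\le1-\frac{1-\beta}m$ and $S+b_{m-1}+b_m-\Lambda=(q^n-T_m)+(T_{m-2}-B_{m-2})$. Substituting,
$$|F|-N(F)\le\xi+\big[H_{m-2}(F)-\varepsilon N(F)\big]+\beta\Big[T_{m-2}-B_{m-2}+\varepsilon\Lambda-\frac{(1-\beta)S}m\Big]. \tag{6}$$
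The following four cases cover all possibilities.

1. *$|U|\le\eta q^n$.* By (3) and Lemma 4, $\Lambda-N(F)\le p(U)\le|U\setminus D|$. Also $T_{m-2}=|L|\le|U\cap D|$. So (5) gives (2).

2. *$|U|>\eta q^n$ and $\beta\ge1-1/\rho$.* By (3) and Lemma 1, $N(F)\ge\beta\Lambda$. By (1) and Lemma 7,
$$T_{m-2}+\Lambda-N(F)\le\frac{q^n}{\rho^2}+\frac{q^n}\rho<\eta q^n<|U|.$$
Again (5) gives (2).

3. *$1/\rho\le\beta\le1-1/\rho$.* Take $\varepsilon=0$ in (6). Since $H_{m-2}(F)\le B_{m-2}\le T_{m-2}$, the terms after $\xi$ sum to at most $T_{m-2}-\beta(1-\beta)S/m$. This is negative, because (1) and Lemma 7 give
$$\frac{\beta(1-\beta)S}m\ge\frac5{6\nu}\cdot\frac{23}{24}\cdot\frac{t_m}m>\frac{t_m}{2m\nu}\ge T_{m-2}.$$

4. *$\beta<1/\rho$.* Take $\varepsilon=\frac1{2m}$ in (6). The first bracket is at most zero by (4). The second is negative, because $\Lambda\le(1+1/\nu)t_m$ and $\nu\ge9$ give
$$T_{m-2}+\varepsilon\Lambda\le\frac{t_m}{2m}\Big(1+\frac2\nu\Big)\le\frac{11}{18}\cdot\frac{t_m}m<\frac56\cdot\frac{23}{24}\cdot\frac{t_m}m\le\frac{(1-\beta)S}m .$$

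Thus (2) holds in every case, and the tree has $K$ distinct labels. ∎
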